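\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate]{label=\arabic*)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\newtheorem{algorithm}[definition]{Algorithm}
\newcommand{\bt}{{\bm t}}
\newcommand{\bu}{{\bm u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\rd}{\mathrm d}
\newcommand{\TV}{\mathrm{TV}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Undoing right truncation of Archimedean frailty copulas:\\ sharp stability and minimax rates}
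\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Right truncation at $\bt\in(0,1)^d$ turns an Archimedean copula $C$ into a tilted Archimedean copula $C_\bt$. We determine how well this operation can be undone when $\bt$ and the retained probability $p=C(\bt)$ are given and the generator is only known to be completely monotone. Let all thresholds equal $t$, let $t^d<p<t$ and put $\gamma=(2/\pi)\arcsin(1/d)$. Knowing $C_\bt$ up to a uniform error $\eps$ then determines $C$ on $[0,t]^d$ up to a worst-case error of exact order $\eps^\gamma(\log(1/\eps))^{-(1-\gamma)/2}$. For $n$ truncated observations with unknown continuous margins, the minimax rate is $n^{-\gamma/2}(\log n)^{-d\gamma-(1-\gamma)/2}$. In two dimensions these orders are $(\eps/\log(1/\eps))^{1/3}$ and $n^{-1/6}/\log n$, however mild the truncation. The lower bounds hold at every point of $(0,t]^d$ other than $\bt$. Unequal thresholds and larger cubes $[0,q]^d$, $q<1$, are covered under one further constraint on the generator, which then determines $\gamma$.
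\end{abstract}

\paragraph{Keywords} Right truncation, tilted Archimedean copulas, frailty distributions, analytic continuation, rank-based estimation, minimax lower bounds.

\section{Introduction and motivation}

\citet{hofert} studied the copula $C_\bt$ of $\bm U\,|\,\bm U\le\bt$, where $\bm U\sim C$ and $\bt$ is a fixed truncation point. Extending work of \citet{juri} and \citet{charpentier}, his Theorem~3.1 shows that if $C$ is Archimedean with generator $\psi$ and $C(\bt)>0$, then $C_\bt$ is Archimedean with the tilted generator
\begin{equation}\label{eq:tilt}
\tilde\psi(x)=\psi(x+h)/\psi(h),\qquad h=\psi^{-1}(C(\bt)).
\end{equation}
In survival analysis, the same tilt describes the frailty among survivors; see \citet{hougaard} and \citet{manatunga}.

Formula~\eqref{eq:tilt} makes inference on $C_\bt$ an ordinary Archimedean problem, to which the methods of \citet{genestrivest} and \citet{gnz} apply. We ask how far it can be pushed in the opposite direction, from $C_\bt$ back to $C$. Likelihood inference under truncation for parametric frailty distributions is treated by \citet{vandenberg}. We leave the frailty distribution unspecified, a case in which we know of no earlier rates. Our contributions are the following; throughout, generators are completely monotone, and $\bt$ and $p=C(\bt)$ are known.
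\begin{enumerate}
\item For $\bt=(t,\dots,t)$ and $t^d<p<t$, we find the modulus of continuity of the map from $C_\bt$ to the restriction of $C$ to $[0,t]^d$, up to constants. Its H\"older exponent is $\gamma=(2/\pi)\arcsin(1/d)$, which depends on neither $t$ nor $p$; see Theorem~\ref{thm:modulus}.
\item In the same setting we find the minimax rate, again up to constants, for estimating this restriction from truncated data with unknown continuous margins. For $d=2$ it is $n^{-1/6}/\log n$, whereas known margins allow the rate $n^{-1/2}$; see Theorem~\ref{thm:minimax}.
\item We construct pairs of copulas for which both lower bounds hold at any prescribed point of $(0,t]^d\setminus\{\bt\}$. Such pairs exist arbitrarily close to each copula in the model whose frailty distribution has infinite support; see Proposition~\ref{prop:pair}.
\item All results are proved for general $\bt\in(0,1)^d$ and cubes $[0,q]^d$ with $\max_jt_j\le q<1$. One then needs a lower bound $\sigma$ on $\psi^{-1}(q)/\psi^{-1}(p)$, and $\sigma$ takes the place of $1/d$; see Definition~\ref{def:model}.
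\end{enumerate}
Appendix~\ref{sec:app} explains why we assume that $p$ is known and that $q<1$.

In insurance terms, suppose that the amounts in a loss vector $\bm L$ are recorded only if $\bm L\le\bm w$, and that one knows the probabilities $t_j=\P(L_j\le w_j)$ and $p=\P(\bm L\le\bm w)$. One might expect the copula of $\bm L$ to be easy to estimate on $[\bm0,\bt]$, the region from which the data come. However, the observed margins are not those of $\bm L$, and their distortion depends on $C$. Indeed, \eqref{eq:tilt} gives
\begin{equation}\label{eq:inverse}
C(\bu)=p\,\tilde\psi\biggl(\sum_{j=1}^d\tilde\psi^{-1}(u_j/p)-\sum_{j=1}^d\tilde\psi^{-1}(t_j/p)\biggr).
\end{equation}
Since $t_j/p>1$, this requires the analytic continuation of $\tilde\psi$ to negative arguments, even if $\bu$ lies deep in the lower tail.

It is classical that continuation of bounded analytic functions is H\"older stable, with a harmonic measure as exponent. The closest results of this kind that we know are due to \citet{brown} and \citet{psw}. The former obtain an arcsine exponent for extrapolating completely monotone functions to the right of an interval, and their slit half-plane is the image of ours under $z\mapsto1/z$. The latter combine the three-lines theorem with Le Cam's two-point method for lossy population recovery, an approach we share. They relax a total variation constraint to a uniform one, and their bounds differ by logarithmic factors. In our problem an oscillatory integral estimate removes this loss. The remaining work is specific to copulas: the scale of the generator and the margins are unknown, and the extremal copulas must have exactly the same value at $\bt$.

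\section{The inverse problem}

Let $d\ge2$ and let $\Psi_\infty$ be the set of functions $\psi(x)=\int e^{-xv}\,\rd F(v)$, where the \emph{frailty distribution} $F$ is a probability measure on $(0,\infty)$. We call $C(\bu)=\psi(\sum_j\psi^{-1}(u_j))$ with $\psi\in\Psi_\infty$ a \emph{frailty copula}. Copulas are $1$-Lipschitz in each argument. Evaluating at $(\psi_1(x_1),\dots,\psi_1(x_d))$ thus shows that frailty copulas $C,D$ with generators $\psi_1,\psi_2$ satisfy
\begin{equation}\label{eq:gen}
\|C-D\|_\infty\le(d+1)\|\psi_1-\psi_2\|_\infty.
\end{equation}

\begin{definition}[The model]\label{def:model}
Fix $\bt\in(0,1)^d$, $q\in[\max_jt_j,1)$ and a reference frailty copula $C^0$ whose frailty distribution has infinite support. Let $p=C^0(\bt)$. Unless stated otherwise, the generator of a frailty copula with $C(\bt)=p$ is scaled so that
\begin{equation}\label{eq:norm}
\psi(1)=p,\quad\text{equivalently}\quad\sum_{j=1}^d\psi^{-1}(t_j)=1.
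\end{equation}
Let $\psi_0$ be this generator of $C^0$, with frailty distribution $F_0$, and put
\[
\sigma=\psi_0^{-1}(q)\in(0,1/d],\qquad\alpha=\arcsin\sigma\in(0,\pi/6],\qquad\gamma=2\alpha/\pi.
\]
The model $\A$ consists of all frailty copulas with $C(\bt)=p$ and $\psi^{-1}(q)\ge\sigma$. A point $\bu\in(0,q]^d$ is \emph{critical} if $\bu$ and $\bt$ have different numbers of components equal to $q$.
\end{definition}

\begin{example}[Equal thresholds]\label{ex:equal}
Let $\bt=(t,\dots,t)$ and $q=t$. Then \eqref{eq:norm} forces $\psi^{-1}(q)=1/d$. Hence $\sigma=1/d$, and $\A$ is the set of \emph{all} frailty copulas with $C(\bt)=p$. Every $p\in(t^d,t)$ arises from a Gumbel reference copula with parameter $\theta>1$, for which $p=t^{d^{1/\theta}}$. Every point of $(0,t]^d\setminus\{\bt\}$ is critical.
\end{example}

We write $\|\cdot\|_{[0,q]}$ for the supremum norm on $[0,q]^d$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $C^0$, $\bt$ and $q$. In the lower bounds they may also depend on the critical point and on the neighborhood of $C^0$ considered. For real $N\ge1$ let
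\[
\eps_N=N^{-1/2}e^{-\pi N/2},\qquad\delta_N=N^{-1/2}e^{-\alpha N}=\eps_N^\gamma N^{-(1-\gamma)/2}.
\]

\begin{lemma}[Slopes]\label{lem:slope}
There is $\kappa>0$ such that the generator of each $C\in\A$ satisfies
\[
(q-p)e^{-\kappa x}\le-\psi'(x)\le1/x,\qquad x\ge\sigma.
\]
\end{lemma}
\begin{proof}
Convexity gives $-x\psi'(x)\le1-\psi(x)\le1$ for all $x>0$, and $-\psi'(\sigma)\ge\psi(\sigma)-\psi(1)\ge q-p>0$. Being a Laplace--Stieltjes transform, $-\psi'$ is log-convex. For $x\ge\sigma$, the graph of $\log(-\psi')$ therefore lies above its secant through $\sigma/2$ and $\sigma$. This gives the claim with $\kappa=(2/\sigma)\log(2/(\sigma(q-p)))$.
\end{proof}

\section{Extrapolation of Laplace--Stieltjes transforms}

Let $G(z)=\int e^{-zv}\,\rd\mu(v)$, $\Re z\ge0$, for a finite signed measure $\mu$ on $[0,\infty)$. Write $\|G\|_\TV$ for the total variation of $\mu$; this norm is submultiplicative. With $W(\zeta)=\zeta e^{\zeta^2}$, define
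\begin{gather*}
\|G\|_*=\sup_{x\ge1}\frac{|G(x)|}{x},\qquad
JG(\xi)=\int_{-\infty}^\infty G(\cosh y)\,W(\pi/2+iy)\,e^{i\xi y}\,\rd y,\\
\|JG\|_{(N)}=\int_{-\infty}^N|JG(\xi)|\,e^{\pi(\xi-N)/4}\,\rd\xi.
\end{gather*}
These three quantities only involve $G$ on $[1,\infty)$. Since $W$ has Gaussian decay along vertical lines, $\|JG\|_{(N)}\lesssim\|G\|_*$.

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $G$ be as above and $N\ge1$.
\begin{enumerate}
\item For $\alpha/2\le a\le\pi/4$,
\[
|G(\sin a)|\lesssim N^{-1/2}e^{-aN}\bigl(\|G\|_\TV+\|JG\|_{(N)}/\eps_N\bigr).
\]
\item For $0\le\Re\zeta\le\pi/2$,
\[
|G(\sin\zeta)W(\zeta)|\lesssim e^{-N\Re\zeta}\bigl(\|G\|_\TV+\|G\|_*/\eps_N\bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\Re\sin(a+iy)=\sin a\cosh y$. So $f(\zeta)=G(\sin\zeta)W(\zeta)$ is continuous on the strip $0\le\Re\zeta\le\pi/2$, holomorphic inside, and bounded by $\|G\|_\TV|W(\zeta)|$. On the boundary, $\sin(iy)=i\sinh y$ and $\sin(\pi/2+iy)=\cosh y$. Part~2) follows from the maximum principle for $f(\zeta)e^{N\zeta}$ and from $e^{\pi N/2}\le1/\eps_N$.

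For Part~1), Cauchy's theorem shows that $I(\xi)=\int_{-\infty}^\infty f(a+iy)e^{\xi(a+iy)}\,\rd y$ does not depend on $a\in[0,\pi/2]$. The two endpoints give
\begin{equation}\label{eq:I}
I(\xi)=e^{\pi\xi/2}JG(\xi)=\int\!\!\int_{-\infty}^\infty iye^{-y^2}e^{i\varphi(y)}\,\rd y\,\rd\mu(v),\qquad\varphi(y)=\xi y-v\sinh y.
\end{equation}
We claim that the inner integral is $O(\xi^{-1/2})$ for $\xi\ge1$, uniformly in $v\ge0$. By van der Corput's lemma \citep[Chapter~VIII, Proposition~2]{stein}, the integral of $e^{i\varphi}$ over an interval is $O(1/M)$ if $\varphi'$ is monotone with $|\varphi'|\ge M$ there, and $O(M^{-1/2})$ if $|\varphi''|\ge M$ there, with absolute constants.

Let $0<y_1<y_2$. On the subinterval of $[y_1,y_2]$ where $v\cosh y\le\xi/2$, the derivative $\varphi'$ is monotone and at least $\xi/2$. On the rest, $|\varphi''|\ge(\xi/2)\tanh y_1$. Hence $|\int_{y_1}^{y_2}e^{i\varphi}\,\rd y|\lesssim(\xi\tanh y_1)^{-1/2}$. Writing $ye^{-y^2}=\int_0^y(1-2s^2)e^{-s^2}\,\rd s$ and using Fubini's theorem, we obtain
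\[
\biggl|\int_0^{y_2}ye^{-y^2}e^{i\varphi(y)}\,\rd y\biggr|\lesssim\xi^{-1/2}\int_0^\infty\frac{|1-2s^2|e^{-s^2}}{\sqrt{\tanh s}}\,\rd s\lesssim\xi^{-1/2}.
\]
Let $y_2\to\infty$. As $\varphi$ is odd, the negative half-line obeys the same bound, which proves the claim.

Thus $|I(\xi)|\lesssim\xi^{-1/2}\|G\|_\TV$ for $\xi\ge1$. Since $JG$ is bounded, \eqref{eq:I} shows that $e^{-a\xi}I(\xi)$ is integrable for $0<a<\pi/2$. Fourier inversion gives
\[
2\pi f(a)=\int_{-\infty}^Ne^{(\pi/2-a)\xi}JG(\xi)\,\rd\xi+\int_N^\infty e^{-a\xi}I(\xi)\,\rd\xi.
\]
For $\alpha/2\le a\le\pi/4$, the first term is bounded by $e^{(\pi/2-a)N}\|JG\|_{(N)}$, the second is $O(N^{-1/2}e^{-aN}\|G\|_\TV)$, and $W(a)\ge\alpha/2$.
\end{proof}

The factor $N^{-1/2}$ in Part~1) is attained by a multiple of the Macdonald function of imaginary order,
\[
K_{iN}(v)=\int_0^\infty e^{-v\cosh y}\cos(Ny)\,\rd y,\qquad v>0,
\]
which is the kernel of the Kontorovich--Lebedev transform.

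\begin{lemma}[An extremal transform]\label{lem:k}
For $N\ge1$, let $f_N=\pi^{-1}\eps_N\sinh(\pi N)K_{iN}$ and $k_N(z)=\int_0^\infty e^{-zv}f_N(v)\,\rd v$.
\begin{enumerate}
\item $k_N>0$ on $[0,1)$, and $k_N(\sin a)\sim N^{-1/2}e^{-aN}/(2\cos a)$ as $N\to\infty$ for fixed $a\in[0,\pi/2)$.
\item $|k_N^{(j)}(x)|\lesssim\eps_NN^j\min\{1,x-1\}^{-j-1/2}$ for $x>1$ and $0\le j\le d$.
\item $\|k_N\|_\TV\le2$, and $\int_{2N}^\infty|f_N(v)|\,\rd v\to0$ as $N\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $e^{-v\cosh y}$ is integrable on $(0,\infty)^2$, so $f_N$ is integrable. We use the classical integral \citep[3.983]{gr}
\[
\int_0^\infty\frac{\cos(Ny)}{\cosh y+\cos\theta}\,\rd y=\frac{\pi\sinh(N\theta)}{\sin\theta\,\sinh(\pi N)},\qquad0<\theta<\pi.
\]
By Fubini's theorem, analytic continuation and continuity,
\begin{equation}\label{eq:k}
k_N(\cos\theta)=\eps_N\sinh(N\theta)/\sin\theta,\qquad0\le\Re\theta\le\pi/2,\quad\theta\ne0.
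\end{equation}
Taking $\theta=\pi/2-a$ gives Part~1).

For $x=\cosh y>1$, \eqref{eq:k} reads $k_N(x)=-\eps_NN^{-1}\frac{\rd}{\rd x}\cos(Ny(x))$. Here $y'(x)=(x^2-1)^{-1/2}$, so $|y^{(l)}(x)|\lesssim\min\{1,x-1\}^{1/2-l}$ for $1\le l\le d+1$. The chain rule gives Part~2).

Taking $\Re\theta=\pi/2$ in \eqref{eq:k} gives $|k_N(is)|^2\le1/(N(1+s^2))$ for real $s$. By Plancherel's theorem $\int f_N^2\le1/(2N)$, so $\int_0^{2N}|f_N|\le1$ by the Cauchy--Schwarz inequality. For $v\ge2$, the bound $\cosh y\ge1+y^2/2$ yields $|K_{iN}(v)|\le e^{-v}$. Therefore $\int_{2N}^\infty|f_N|\le e^{(\pi/2-2)N}$, which proves Part~3).
\end{proof}

\section{Stability of undoing right truncation}

\subsection{From copulas to generators and back}

In this subsection $C,D\in\A$ have generators $\psi_1,\psi_2$, and $\|C_\bt-D_\bt\|_\infty\le\eps$. Put
\[
T_i(u,v)=\psi_i\bigl(\psi_i^{-1}(u)+\psi_i^{-1}(v)-1\bigr),\qquad u,v\in[0,p].
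\]
By \eqref{eq:tilt} with $h=1$, we have $T_1(u,v)=pC_\bt(u/p,v/p,1,\dots,1)$, and likewise for $T_2$ and $D$. So $T_1$ and $T_2$ are $1$-Lipschitz in each argument and $\|T_1-T_2\|_\infty\le\eps$.

The first lemma shows that the tilted generators are close up to an unknown scale. It rests on a local form of the stability of Cauchy's equation, which goes back to \citet{hyers}.

\begin{lemma}[Aligning tilted generators]\label{lem:align}
There is $c>0$ such that $|\psi_2(1+cx)-\psi_1(1+x)|\lesssim\eps(1+x)$ for all $x\ge0$.
\end{lemma}
\begin{proof}
Let $g_i(x)=\psi_i(1+x)$, so that $T_i(g_i(x),g_i(y))=g_i(x+y)$. By Lemma~\ref{lem:slope}, $-g_i'\le1$ on $[0,\infty)$ and $-g_i'\ge r$ on $[0,2]$, where $r=(q-p)e^{-3\kappa}$. Let $A=g_2^{-1}\circ g_1$. For $x\le r$ we have $g_1(x)\ge p-r\ge g_2(1)$, so $A(x)\le1$. For $x,y\ge0$ with $x+y\le r$, the numbers $g_2(A(x)+A(y))$ and $g_2(A(x+y))$ are the values of $T_2$ and $T_1$ at $(g_1(x),g_1(y))$. Hence
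\[
|A(x)+A(y)-A(x+y)|\le\eps/r.
\]
With $c=A(r)/r$, the function $B(x)=A(x)-cx$ satisfies the same inequality and $B(r)=0$. Let $M$ and $M'$ be the maxima of $|B|$ on $[0,r]$ and $[0,r/2]$. Taking $y=x$ gives $2M'\le M+\eps/r$, and taking $y=r-x$ gives $M\le M'+\eps/r$. So $M\le3\eps/r$.

It follows that $\beta(x)=|g_2(cx)-g_1(x)|\le|B(x)|\le3\eps/r$ on $[0,r]$. The properties of $T_1,T_2$ also give $\beta(x+y)\le\beta(x)+\beta(y)+\eps$ for all $x,y\ge0$. Splitting $x$ into $\lceil x/r\rceil$ pieces of length at most $r$ completes the proof.
\end{proof}

The second lemma shows that the scale is determined once the generators have been compared down to $\sigma$.

\begin{lemma}[Recovering the scale and the copula]\label{lem:transfer}
Suppose that $0<c\le1$ and $|\psi_2(1+c(x-1))-\psi_1(x)|\le\delta$ for $x\in[\sigma,2]$. Then $1-c\lesssim\delta$ and $\|C-D\|_{[0,q]}\lesssim\delta+\eps$.
\end{lemma}
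\begin{proof}
The numbers $s_j=\psi_1^{-1}(t_j)$, $s_j'=\psi_2^{-1}(t_j)$ and $1+c(s_j-1)$ lie in $[\sigma,1]$. The values of $\psi_2$ at the last two differ by at most $\delta$, so $|1+c(s_j-1)-s_j'|\lesssim\delta$ by Lemma~\ref{lem:slope}. Summing over $j$ and using \eqref{eq:norm} gives $(d-1)(1-c)\lesssim\delta$. By Lemma~\ref{lem:slope} again, $|\psi_1-\psi_2|\lesssim\delta$ on $[\sigma,2]$.

Write $u*_iv=\psi_i(\psi_i^{-1}(u)+\psi_i^{-1}(v))$ and $\Gamma(u,v)=|u*_1v-u*_2v|$. If $u,v\in[p,q]$, then $u=\psi_1(x)$ and $v=\psi_1(y)$ with $x,y\in[\sigma,1]$. Comparing both terms with $\psi_2(x)*_2\psi_2(y)=\psi_2(x+y)$ gives $\Gamma(u,v)\lesssim\delta$. If $u\le p$, then $u*_iv=T_i(u,p*_iv)$, so $\Gamma(u,v)\le\eps+\Gamma(p,v)$. As $\Gamma$ is symmetric, at most two such steps show that $\Gamma\lesssim\delta+\eps$ on $[0,q]^2$. Finally, $C$ and $D$ arise from $d-1$ applications of the Lipschitz operations $*_1$ and $*_2$, which map $[0,q]^2$ into $[0,q]$.
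\end{proof}

\subsection{Extremal pairs of copulas}

Adding $k_N$ to a generator hardly changes it on $[1,\infty)$, but it moves the points $\psi^{-1}(t_j)$ and so destroys \eqref{eq:norm}. We compensate by shifting the origin, which is made possible by adding mass at very large frailties.

\begin{proposition}[Extremal pairs]\label{prop:pair}
Fix a critical point $\bu$ and a uniform neighborhood of $C^0$. For all sufficiently large $N$, the neighborhood contains $C,D\in\A$ with
\[
|C(\bu)-D(\bu)|\gtrsim\delta_N\qquad\text{and}\qquad\|C_\bt-D_\bt\|_\infty\lesssim\eps_N.
\]
Moreover, $C$ and $D$ have generators $\psi_1,\psi_2$, not necessarily scaled as in \eqref{eq:norm}, whose tilted versions \eqref{eq:tilt} satisfy
\begin{equation}\label{eq:ratio}
\sup_{x\ge0}\bigl|\tilde\psi_2^{(d)}(x)/\tilde\psi_1^{(d)}(x)-1\bigr|\lesssim N^d\eps_N.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: The perturbation.} Let $P(x)=(e^{1-x}-1)^{d+1}e^{-x}$ and, for $a\in[0,1]$,
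\[
g_a(x)=P(x)\bigl((1-e^{-x})k_N(x)+ae^{-N^2x}\bigr).
\]
This is the transform of a signed measure $\mu'+a\mu''$ on $[1,\infty)$. Let $\nu$ be $|\mu'|+|\mu''|$ plus a unit mass at $1$. By Lemma~\ref{lem:k}, the mass of $\nu$ is bounded in $N$ and $\nu((2N^2,\infty))\to0$. We have $g_a(0)=aP(0)$, $g_a>0$ on $(0,1)$ and $g_a(1)=0$. The zero of $P$ at $1$ absorbs the singular factors in Part~2) of Lemma~\ref{lem:k}. That lemma and Leibniz's rule thus give, uniformly in $a$ as $N\to\infty$,
\begin{gather}
|g_a(x)|\lesssim\eps_N\quad\text{and}\quad|g_a^{(d)}(x)|\lesssim N^d\eps_Ne^{-x}\quad\text{for all }x\ge1,\label{eq:small}\\
g_a(\sigma)\asymp\delta_N\quad\text{and}\quad g_a(x)=o(\delta_N)\quad\text{for each fixed }x>\sigma.\label{eq:large}
\end{gather}

\emph{Step 2: The copula $C$.} Let $s_j=\psi_0^{-1}(t_j)$, $x_j=\psi_0^{-1}(u_j)$ and
\[
\mathcal X=\{0,\sigma,1,s_1,\dots,s_d,x_1,\dots,x_d\}.
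\]
A nonzero exponential sum has finitely many real zeros and $F_0$ has infinite support. So the functions $v\mapsto e^{-xv}$, $x\in\mathcal X$, have an invertible Gram matrix in $L^2(F_0)$. Consequently some linear combination $\ell$ of them satisfies
\[
\int e^{-xv}\ell(v)\,\rd F_0(v)=\int e^{-xv}\,\rd\nu(v),\qquad x\in\mathcal X,
\]
and $\sup_{v>0}|\ell(v)|$ is bounded in $N$. Fix a small $\tau>0$, independent of $N$, with $\tau|\ell|\le1$. Then $F_1=(1-\tau\ell)F_0+\tau\nu$ is a probability measure on $(0,\infty)$ whose transform $\psi_1$ agrees with $\psi_0$ on $\mathcal X$. Hence $\psi_1$ generates a copula $C\in\A$ and satisfies \eqref{eq:norm}.

\emph{Step 3: Shifting the origin.} The function $\chi_a=\psi_1+\tau g_a$ is the transform of a nonnegative measure on $(0,\infty)$ with mass at least $\tau$ at $1$. Thus
\begin{equation}\label{eq:chi}
\tau e^{-x}\le-\chi_a'(x)\le\chi_a(0)/x,\qquad\chi_a(0)=1+\tau aP(0),\qquad\chi_a(1)=p.
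\end{equation}
For $x\in\mathcal X\setminus\{0\}$, note that $x\ge\sigma$ and let $\Delta_a(x)=\chi_a^{-1}(\psi_0(x))-x$. Then $\chi_a(x)-\chi_a(x+\Delta_a(x))=\tau g_a(x)$. By \eqref{eq:chi}, $\Delta_a(x)$ has the same sign and order as $g_a(x)$. So \eqref{eq:large} gives, uniformly in $a$,
\begin{equation}\label{eq:Delta}
\Delta_a(\sigma)\asymp\delta_N,\qquad\Delta_a(x)=o(\delta_N)\quad\text{for }x\in\mathcal X,\ x>\sigma.
\end{equation}
Let $b_a=\chi_a^{-1}(1)\ge0$. We show that for some $a\in[0,1]$,
\begin{equation}\label{eq:balance}
\sum_{j=1}^d\Delta_a(s_j)=(d-1)b_a.
\end{equation}
Both sides are continuous in $a$. At $a=0$ the left side is positive and the right side is zero. For $a=1$, note that $F_1\le2F_0+\tau\nu$ gives $F_1((2N^2,\infty))\to0$ and so $\psi_1(N^{-3})\to1$. Therefore
\[
\chi_1(N^{-3})\ge\psi_1(N^{-3})+\tau P(N^{-3})e^{-1/N}\to1+\tau P(0)>1.
\]
For large $N$ we thus have $b_1>N^{-3}$, whereas the left side of \eqref{eq:balance} is $O(\delta_N)$. The intermediate value theorem provides a solution $a$, which we fix and drop from the notation.

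\emph{Step 4: The copula $D$.} Since $\chi(b)=1$, the function $\psi_2(x)=\chi(b+x)$ belongs to $\Psi_\infty$. Let $D$ be its copula. By \eqref{eq:balance},
\[
\sum_{j=1}^d\psi_2^{-1}(t_j)=\sum_{j=1}^d\bigl(s_j+\Delta(s_j)-b\bigr)=1-b.
\]
So $D(\bt)=\chi(1)=p$ and $\tilde\psi_2(x)=\chi(1+x)/p$. The remaining condition for $D\in\A$ is $(\sigma+\Delta(\sigma)-b)/(1-b)\ge\sigma$, that is, $\Delta(\sigma)\ge(1-\sigma)b$. Let $k$ be the number of components of $\bt$ equal to $q$. If $k=d$, the condition is automatic by Example~\ref{ex:equal}. If $k\le d-1$, it holds for large $N$, because \eqref{eq:Delta} and \eqref{eq:balance} give $(d-1)b=(k+o(1))\Delta(\sigma)$.

\emph{Step 5: Comparison.} We have $\tilde\psi_2(x)-\tilde\psi_1(x)=\tau g(1+x)/p$ and $|\psi_1^{(d)}(x)|\ge\tau e^{-x}$. So \eqref{eq:small} gives \eqref{eq:ratio} and, by \eqref{eq:gen}, $\|C_\bt-D_\bt\|_\infty\lesssim\eps_N$. Let $l\ne k$ be the number of components of $\bu$ equal to $q$, and let $x^*=\sum_jx_j>\sigma$. Then
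\begin{align*}
C(\bu)&=\psi_1(x^*)=\chi(x^*)+o(\delta_N),\\
D(\bu)&=\chi\Bigl(x^*+\sum_j\Delta(x_j)-(d-1)b\Bigr)=\chi\bigl(x^*+(l-k+o(1))\Delta(\sigma)\bigr).
\end{align*}
By \eqref{eq:chi} and \eqref{eq:Delta}, $|C(\bu)-D(\bu)|\gtrsim\delta_N$.

Finally, convexity gives $\|\psi_2-\chi\|_\infty\le\chi(0)-1\le\tau P(0)$. The distances $\|\psi_1-\psi_0\|_\infty$ and $\|\chi-\psi_1\|_\infty$ are also at most $\tau$ times a constant independent of $N$ and $\tau$. By \eqref{eq:gen}, $C$ and $D$ lie in the prescribed neighborhood if $\tau$ was chosen small enough.
\end{proof}

\subsection{The modulus of continuity}

\begin{theorem}[Sharp stability]\label{thm:modulus}
In the setting of Definition~\ref{def:model}, as $\eps\downarrow0$,
\[
\sup\bigl\{\|C-D\|_{[0,q]}:C,D\in\A,\ \|C_\bt-D_\bt\|_\infty\le\eps\bigr\}\asymp\eps^\gamma\bigl(\log(1/\eps)\bigr)^{-(1-\gamma)/2}.
\]
The same holds with $|C(\bu)-D(\bu)|$ in place of $\|C-D\|_{[0,q]}$ for each critical point $\bu$. Both statements remain true if $\A$ is intersected with a uniform neighborhood of $C^0$.
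\end{theorem}
\begin{proof}
If $\eps_N$ is a fixed multiple of $\eps$, then $\delta_N$ has the stated order. The lower bounds therefore follow from Proposition~\ref{prop:pair}.

For the upper bound, choose $N$ with $\eps_N=\eps$ and take $c$ from Lemma~\ref{lem:align}. If $c>1$, substituting $x/c$ for $x$ shows that the same estimate holds for $1/c$ with $C$ and $D$ interchanged. So assume $c\le1$. Then $G(z)=\psi_2(1-c+cz)-\psi_1(z)$ satisfies $\|G\|_\TV\le2$ and $\|JG\|_{(N)}\lesssim\|G\|_*\lesssim\eps_N$.

Part~1) of Lemma~\ref{lem:extra} gives $|G|\lesssim\delta_N$ on $[\sigma,\sin(\pi/4)]$. Part~2) gives $|G|\lesssim e^{-\pi N/4}\lesssim\delta_N$ on $[\sin(\pi/4),1]$, since $\alpha\le\pi/6$. On $[1,2]$ we have $|G|\lesssim\eps_N\le\delta_N$. Lemma~\ref{lem:transfer} now yields $\|C-D\|_{[0,q]}\lesssim\delta_N$.
\end{proof}

The proof also shows that for small $\eps$ the scale in Lemma~\ref{lem:align} satisfies
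\begin{equation}\label{eq:scale}
1-\min\{c,1/c\}\lesssim\eps^\gamma.
\end{equation}

\begin{example}[Values of the exponent]
For equal thresholds and $q=t$, the exponent $\gamma$ is $1/3$ for $d=2$, about $0.216$ for $d=3$ and about $0.064$ for $d=10$. All other choices of $\bt$ and $q$ have $\sigma<1/d$ and are worse. For instance, a Gumbel reference copula has $\sigma=(-\log q)^\theta/\sum_j(-\log t_j)^\theta$. For $\theta=2$, $\bt=(0.5,0.5)$ and $q=0.9$ this gives $\gamma\approx0.007$.
\end{example}

\section{Estimation from right-truncated data}

Fix $\bm w\in\mathbb R^d$. Let $\bm L$ have a copula $C\in\A$ and unknown continuous margins with $\P(L_j\le w_j)=t_j$. We observe independent copies $\bm X_1,\dots,\bm X_n$ of $\bm L\,|\,\bm L\le\bm w$. Their distribution function $H$ has continuous margins $H_1,\dots,H_d$ and copula $C_\bt$. In this section $n$ is large and
\begin{equation}\label{eq:N}
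N=\frac{\log n+(2d-1)\log\log n}{\pi},\qquad\text{so that}\qquad N^d\eps_N\asymp n^{-1/2}.
\end{equation}

Theorem~\ref{thm:modulus} with $\eps=n^{-1/2}$ misses the optimal rate by a power of $\log n$. The reason is that the density of the data involves the $d$th derivative of the generator, which magnifies oscillations. We therefore estimate functionals of this derivative directly.

Let $\lambda=2\kappa+2$ and $m(z)=(1-e^{1-z})^{d+2}e^{-\lambda z}$. A \emph{candidate} is a pair $(D,c)$ with $D\in\A$ and $1-3/N\le c\le1-1/N$. If $D$ has generator $\psi$, the candidate has the \emph{function} $\phi(z)=\psi(1+c(z-1))$ and the \emph{signature}
\[
S(D,c)=\bigl(D_\bt,\ \phi,\ J(m\phi^{(d)})\bigr).
\]
The norm $\|\cdot\|$ of such a triple is the sum of the norms $\|\cdot\|_\infty$, $\|\cdot\|_*$ and $\|\cdot\|_{(N)}$ of its three entries. For $\xi\in\mathbb R$ and $r=\cosh y-1$ with $y>0$, let
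\[
A_\xi(r)=(-1)^dp\,(d-1)!\,\frac{m(1+r)}{r^{d-1}}\,\frac{2\Re\bigl(W(\pi/2+iy)e^{i\xi y}\bigr)}{\sinh y},
\]
and let $A_\xi(0)=A_\xi(\infty)=0$. As $r\downarrow0$ we have $A_\xi(r)=O(r^{5/2})$, and each differentiation costs at most a factor $O((1+|\xi|)/r)$. For $r\ge1$, the function $m$ supplies exponential decay. Hence $A_\xi$ is twice continuously differentiable on $[0,\infty)$ and
\begin{equation}\label{eq:A}
|A_\xi^{(k)}(r)|\lesssim(1+|\xi|)^ke^{-\lambda r},\qquad k=0,1,2.
\end{equation}

\begin{algorithm}[A rank-based estimator]\label{alg}\leavevmode
\begin{enumerate}
\item Let $\hat H$ be the empirical distribution function of the first $\lfloor n/2\rfloor$ observations, with margins $\hat H_j$. Choose $\hat C\in\A$ minimizing $\|\hat C_\bt(\hat H_1,\dots,\hat H_d)-\hat H\|_\infty$ up to $n^{-1/2}$. Let $\hat\phi$ be the function of the candidate $(\hat C,1-2/N)$.
\item For the remaining observations, put $Y_{ij}=\hat\phi^{-1}(p\hat H_j(X_{ij}))-1\in[0,\infty]$. Let $\hat J(\xi)$ be the average of $A_\xi(Y_{i1}+\dots+Y_{id})$ over these observations, and let $\hat S=(\hat C_\bt,\hat\phi,\hat J)$.
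\item Choose a candidate $(D,c)$ minimizing $\|S(D,c)-\hat S\|$ up to $n^{-1/2}$, and return $D$.
\end{enumerate}
\end{algorithm}

The truncated copulas and the signatures form separable sets. Both choices can therefore be made measurably from fixed countable dense subsets. The algorithm serves to establish the rate, and we make no claim about its computational cost.

\begin{lemma}[Estimating the signature]\label{lem:stoch}
There are an event $\Omega_n$ with $\P(\Omega_n^c)\lesssim n^{-1/2}$ and a random scale $c$ such that, on $\Omega_n$, the pair $(C,c)$ is a candidate, and $\E[\|S(C,c)-\hat S\|\,\mathbf 1_{\Omega_n}]\lesssim n^{-1/2}$.
\end{lemma}
\begin{proof}
Let $\eta=\|\hat H-H\|_\infty+n^{-1/2}$. By \citet{kiefer}, $\sqrt n\|\hat H-H\|_\infty$ has sub-Gaussian tails with constants depending only on $d$, so $\E\eta^2\lesssim1/n$. Thus $\Omega_n=\{\eta\le n^{-1/4}\}$ has the required probability. The Lipschitz property of copulas and the continuity of the $H_j$ give $\|\hat C_\bt-C_\bt\|_\infty\lesssim\eta$.

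Lemma~\ref{lem:align} for the ordered pair $(\hat C,C)$ yields a scale $c'$. By \eqref{eq:scale}, $c'=1+o(1/N)$ uniformly on $\Omega_n$. So $(C,c)$ with $c=c'(1-2/N)$ is a candidate there, and its function satisfies $\|\phi-\hat\phi\|_*\lesssim\eta$. It remains to treat the third entry of the signature. We condition on the first subsample and assume that $\Omega_n$ occurs.

For one observation $\bm X$ of the second subsample, let $Y_j$ be as in Algorithm~\ref{alg} and put $Z_j=\phi^{-1}(pH_j(X_j))-1$. By \eqref{eq:tilt}, $\bm Z$ has survival function $\phi(1+\sum_jz_j)/p$ on $[0,\infty)^d$. Its density is $\rho(\sum_jz_j)$, where $\rho(r)=(-1)^d\phi^{(d)}(1+r)/p$ is decreasing and $\rho(0)\le\sup_{v>0}v^de^{-v}/p$. So $R=\sum_jZ_j$ has density $r^{d-1}\rho(r)/(d-1)!$, and the substitution $r=\cosh y-1$ gives
\[
\E A_\xi(R)=J(m\phi^{(d)})(\xi).
\]
We now bound the effect of replacing $R$ by $R'=\sum_jY_j$. If $Z_j\le Y_j$, Lemma~\ref{lem:slope} gives
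\begin{align*}
e^{-\kappa Z_j}\min\{1,Y_j-Z_j\}&\lesssim\hat\phi(1+Z_j)-\hat\phi(1+Y_j)\\
&=(\hat\phi-\phi)(1+Z_j)+p(H_j-\hat H_j)(X_j)\lesssim\eta(1+Z_j).
\end{align*}
If $Y_j<Z_j$, interchange the roles of $(\hat\phi,Y_j)$ and $(\phi,Z_j)$. Let $B_j$ be $Y_j-Z_j$ clipped to $[-1,1]$. It is almost surely a function of $Z_j$, since $X_j$ is, and in both cases
\begin{equation}\label{eq:B}
|B_j|\lesssim\eta\,e^{\lambda\min\{Y_j,Z_j\}/2}.
\end{equation}
We claim that
\begin{equation}\label{eq:taylor}
\Bigl|A_\xi(R')-A_\xi(R)-A_\xi'(R)\sum_jB_j\Bigr|\lesssim(1+|\xi|)^2e^{-\lambda\min\{R,R'\}}\max_jB_j^2\lesssim(1+|\xi|)^2\eta^2.
\end{equation}
If no clipping occurs, the first inequality follows from Taylor's theorem and \eqref{eq:A}. Otherwise $\max_jB_j^2=1$, and \eqref{eq:A} bounds the three terms separately. The second inequality follows from \eqref{eq:B}.

The linear term has a small expectation, uniformly in $\xi$. Indeed, $\rho$ is monotone and bounded, so integration by parts and \eqref{eq:A} with $k=0$ give $|\int_r^\infty A_\xi'(s)\rho(s)\,\rd s|\lesssim e^{-\lambda r}$. Integrating over $z_d$ first, we obtain
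\[
\bigl|\E[A_\xi'(R)B_1]\bigr|\lesssim\eta\int_{[0,\infty)^{d-1}}e^{\lambda z_1/2-\lambda(z_1+\dots+z_{d-1})}\,\rd z_1\cdots\rd z_{d-1}\lesssim\eta.
\]
The other $B_j$ are treated in the same way. The conditional variance of $\hat J(\xi)$ is $O(1/n)$ by \eqref{eq:A}. Together with \eqref{eq:taylor}, this gives the conditional bound
\[
\E\bigl|\hat J(\xi)-J(m\phi^{(d)})(\xi)\bigr|\lesssim\eta+(1+|\xi|)^2\eta^2.
\]
Integration against $e^{\pi(\xi-N)/4}$ over $\xi\le N$ yields $O(\eta+N^2\eta^2)$, whose expectation is $O(n^{-1/2})$.
\end{proof}

\begin{lemma}[Signatures control copulas]\label{lem:det}
Any two candidates satisfy
\[
\|C-D\|_{[0,q]}\lesssim\delta_N\bigl(1+\sqrt n\,\|S(C,c_1)-S(D,c_2)\|\bigr).
\]
\end{lemma}
\begin{proof}
Assume $c_2\le c_1$. Let $\Lambda$ be the factor in parentheses and let $g=\phi_2-\phi_1$ be the difference of the functions of the candidates. We have $\|g\|_\TV\le2$ and, since $1-c_i\ge1/N$,
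\[
\|g^{(d)}\|_\TV\le2\sup_{v>0}v^de^{-v/N}\lesssim N^d.
\]
By \eqref{eq:N}, both $\|g\|_*/\eps_N$ and $\|J(mg^{(d)})\|_{(N)}/\eps_N$ are $O(\Lambda N^d)$. Let $z_0=\sin(\pi/4)$. The function $m$ has finite norm $\|m\|_\TV$ and no zero in $[0,z_0]$. So Part~1) of Lemma~\ref{lem:extra}, applied to $mg^{(d)}$, gives
\[
|g^{(d)}(x)|\lesssim\Lambda N^{d-1/2}e^{-N\arcsin x},\qquad\sin(\alpha/2)\le x\le z_0.
\]
Part~2), applied to $g$, gives $|g(\sin\zeta)|\lesssim\Lambda N^de^{-\pi N/5}\lesssim\Lambda\delta_N$ for $\pi/5\le\Re\zeta\le\pi/2$ and $|\Im\zeta|\le1$. These points $\sin\zeta$ cover $[z_0,1]$ and a fixed disc around $z_0$. Cauchy's estimates yield $|g^{(k)}(z_0)|\lesssim\Lambda\delta_N$ for $k<d$.

For $\sigma-4/N\le z\le z_0$, we use Taylor's formula at $z_0$ and the bound $\arcsin x\ge\arcsin z+(x-z)$ for $x\ge z$. This gives
\[
|g(z)|\lesssim\Lambda\delta_N+\Lambda N^{d-1/2}e^{-N\arcsin z}\int_z^{z_0}(x-z)^{d-1}e^{-N(x-z)}\,\rd x\lesssim\Lambda\delta_N.
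\]
On $[1,3]$ we have $|g|\le3\|g\|_*\lesssim\Lambda\delta_N$. Hence $|g|\lesssim\Lambda\delta_N$ on $[\sigma-4/N,3]$. For $x\in[\sigma,2]$, this interval contains $z=1+(x-1)/c_1$, and
\[
g(z)=\psi_2\bigl(1+(c_2/c_1)(x-1)\bigr)-\psi_1(x),
\]
where $\psi_1,\psi_2$ generate $C,D$. Since $\|C_\bt-D_\bt\|_\infty\le\Lambda n^{-1/2}\lesssim\Lambda\delta_N$, Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\begin{theorem}[Minimax rate]\label{thm:minimax}
In the setting of Definition~\ref{def:model}, as $n\to\infty$,
\[
\inf_{\check C}\,\sup\,\E\|\check C-C\|_{[0,q]}\asymp n^{-\gamma/2}(\log n)^{-d\gamma-(1-\gamma)/2}.
\]
The infimum is over all estimators based on $\bm X_1,\dots,\bm X_n$, which may use $\bm w$, $\bt$, $p$, $q$ and $\sigma$. The supremum is over all $C\in\A$ and all continuous margins with $\P(L_j\le w_j)=t_j$. The same rate holds for the loss $|\check C(\bu)-C(\bu)|$ at each critical point $\bu$. Both statements remain true if $\A$ is intersected with a uniform neighborhood of $C^0$.
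\end{theorem}
\begin{proof}
By \eqref{eq:N}, $\delta_N$ has the stated order. On $\Omega_n$, the signature selected by Algorithm~\ref{alg} is within $2\|S(C,c)-\hat S\|+n^{-1/2}$ of $S(C,c)$. Outside $\Omega_n$ the loss is at most $1$. By Lemmas~\ref{lem:stoch} and~\ref{lem:det}, the risk is $O(\delta_N+n^{-1/2})=O(\delta_N)$.

For the lower bound, take $C,D$ and $\psi_1,\psi_2$ from Proposition~\ref{prop:pair}. Under hypothesis $i\in\{1,2\}$, let $\bm U$ follow the copula generated by $\psi_i$ and put
\[
L_j=w_j+\psi_i^{-1}(t_j)-\psi_i^{-1}(U_j).
\]
These margins are continuous and $\P(L_j\le w_j)=t_j$. The vector $\bm w-\bm X_1$ has density $(-1)^d\tilde\psi_i^{(d)}(\sum_jz_j)$ on $[0,\infty)^d$. By \eqref{eq:ratio} and \eqref{eq:N}, the ratio of the two densities is uniformly $1+O(n^{-1/2})$. Their $\chi^2$-divergence is thus $O(1/n)$, and the Kullback--Leibler divergence between the laws of the samples is at most a constant $M$.

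Every test between the two hypotheses then errs with probability at least $e^{-M}/4$ under one of them \citep[Theorem~2.2]{tsybakov}. Apply this to the test that selects whichever of $C(\bu)$ and $D(\bu)$ is closer to $\check C(\bu)$. The maximal risk at $\bu$ is at least $e^{-M}|C(\bu)-D(\bu)|/8\gtrsim\delta_N$.
\end{proof}

\begin{remark}[The cost of unknown margins]\leavevmode
\begin{enumerate}
\item If the margins $F_{L_j}$ are known, then $C(\bu)=pH(F_{L_1}^{-1}(u_1),\dots,F_{L_d}^{-1}(u_d))$ for $\bu\le\bt$, which can be estimated at rate $n^{-1/2}$. Without truncation, the empirical copula has this rate even for unknown margins. The slow rate on $[\bm0,\bt]$ thus needs both truncation and unknown margins.
\item For $d=2$, Theorem~\ref{thm:minimax} is unchanged if one also learns how many observations were discarded and which limits each of them exceeded. This information is independent of the retained values, and its law depends only on $\bt$ and $p$.
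\end{enumerate}
\end{remark}

\section{Conclusion}

The characterization of right-truncated Archimedean copulas as tilted ones can be inverted by \eqref{eq:inverse} for completely monotone generators, given $\bt$ and $p$. Theorems~\ref{thm:modulus} and~\ref{thm:minimax} give the exact order of the accuracy lost in doing so. For equal thresholds and $t^d<p<t$, estimating $C$ on $[0,t]^d$ to accuracy $\delta$ from truncated data with unknown margins takes $\delta^{-\pi/\arcsin(1/d)}$ observations in the worst case, up to logarithmic factors. The exponent is $6$ for $d=2$ and close to $\pi d$ for large $d$. The lower bound holds near every Clayton, Gumbel, Frank, Joe or Ali--Mikhail--Haq frailty copula other than independence, so prior knowledge that $C$ lies in a fixed neighborhood of such a copula does not improve the rate.

We have not determined the corresponding rates for nested Archimedean copulas, whose right truncations are given in \citet[Theorem~4.1]{hofert}. There the generators at several levels have to be continued simultaneously.

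\appendix
\section{The role of the assumptions}\label{sec:app}

\begin{example}[Unknown retained probability and the whole cube]
Let $\theta>0$, $0<a<1-\max_jt_j$, and let $\psi^*\in\Psi_\infty$ generate $C^*$. Let $C^k$ be generated by
\[
\psi_k(x)=(1-a)(1+x)^{-1/\theta}+a\psi^*(kx),\qquad k\in\mathbb N.
\]
As $k\to\infty$, the last term vanishes uniformly on $[x_0,\infty)$ for each $x_0>0$, and $\psi_k^{-1}(t_j)\to((1-a)/t_j)^\theta-1>0$. So the tilted generators converge uniformly to a Clayton generator. By \eqref{eq:gen}, $C^k_\bt$ converges to the Clayton copula with parameter $\theta$, for every choice of $a$ and $\psi^*$. However,
\[
C^k(\bt)\to\Bigl(\sum_{j=1}^dt_j^{-\theta}-(d-1)(1-a)^{-\theta}\Bigr)^{-1/\theta},
\]
which depends on $a$. Without information on $p$, the inversion is therefore not uniformly continuous, even for the single value $C(\bt)$.

Furthermore, $\psi_k(x/k)\to1-a+a\psi^*(x)$, so that $C^k((1-a)\bm1+a\bu)\to1-a+aC^*(\bu)$ for $\bu\in(0,1]^d$. The limits of $C^k_\bt$ and $C^k(\bt)$ do not depend on $C^*$. Hence the map from $(C_\bt,C(\bt))$ to $C$ on the whole cube is not uniformly continuous either.
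\end{example}

\end{document}
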